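# Sequential diversity with bounded memory: A tight approximation threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential diversity scores a ranking by the expected diversity of the items that a user accepts before quitting. We study a user who compares each item with the previous $w$ items, and we place no restriction on the continuation probabilities.

For every fixed $w$ and $\varepsilon>0$, we give a randomized polynomial-time $(1/2-\varepsilon)$-approximation for arbitrary nonnegative dissimilarities. They need not be symmetric or satisfy the triangle inequality. We also prove that ratio $1/2+\varepsilon$ is NP-hard for every sufficiently large constant $w$. More generally, when diversity is a sum of scores of $r$-tuples with values in $[\theta,1]$, the threshold for large windows is exactly $\theta+(1-\theta)/r$.

For metrics we achieve $(3-e^{-2})/4-\varepsilon\approx0.716$ for every fixed window, while $3/4+\varepsilon$ is NP-hard for large windows. For the metric ordered Hamiltonian path problem we achieve $3/4-\varepsilon$, again with arbitrary continuation probabilities.

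## KEYWORDS

Diversification, sliding windows, approximation algorithms, hardness of approximation

## 1 INTRODUCTION

Search engines and recommender systems diversify their output so that users do not see the same content repeatedly. Users read from the top and may leave at any point, so the order matters as much as the selection. The model of *sequential diversity* [1, 2] gives each item a continuation probability and scores a ranking by the expected diversity of the accepted prefix. That work studies two pairwise objectives. In *sum diversity*, an item is compared with all earlier items. In the *ordered Hamiltonian path* problem (MaxOHP), it is compared with its predecessor only.

The known guarantees for these objectives have two limitations. Their constant ratios require the continuation probabilities to be equal, or bounded away from 0 and 1. For long sessions they also require the triangle inequality, which a learned dissimilarity need not satisfy.

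We study the model that lies between the two objectives, in which the user remembers the last $w$ items. Diversity within a sliding window is an established requirement for long feeds [4]. For every fixed $w$ we remove both limitations, and we determine the best ratio that can be guaranteed for all fixed windows.

Our algorithm and our lower bound rest on the same integral. The algorithm solves a linear program over short blocks of items. Blocks then arrive at random times and take whichever of their items are still free. A pair is still free at time $t$ with probability at least $e^{-2t}$, and closing the gaps in a block never separates a surviving pair. The ratio is therefore $\int_0^\infty e^{-2t}\,dt=1/2$. The lower bound shows that an efficient algorithm cannot do better in general, even though it may interleave many blocks in one window.

Our contributions are as follows. All algorithms are randomized, allow arbitrary continuation probabilities, and run in polynomial time when $w$, $r$ and $\varepsilon$ are fixed.

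- For scores of $r$-tuples with values in $[\theta,1]$, we achieve ratio $\theta+(1-\theta)/r-\varepsilon$ (Theorem 3). For arbitrary pairwise dissimilarities this is $1/2-\varepsilon$.
- We prove that ratio $\theta+(1-\theta)/r+\varepsilon$ is NP-hard for every sufficiently large constant window (Theorem 1).
- For metrics we achieve $(3-e^{-2})/4-\varepsilon$ (Theorem 4), against hardness of $3/4+\varepsilon$ for large windows. We do not close this gap, except when all distances are within a factor of two of each other.
- For metric MaxOHP we achieve $3/4-\varepsilon$ (Theorem 5). The ratio in [1] for a common probability tending to 1 is about $0.044$.

The longer proofs appear in the Appendix.

## 2 RELATED WORK

**Diversity maximization.** We start from the manuscript [1] and its later version by Wang, Tu and Gionis [2], which builds on a user model of Coppolillo et al. [3]. For selecting a set of given size in a metric, sum diversity has a $1/2$-approximation [5], which is optimal under the planted-clique assumption [6]. Theorem 4 shows that this barrier does not apply to a bounded window. Chen et al. [4] impose diversity within a sliding window using a greedy determinantal method.

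With a common continuation probability, our pairwise objective is a maximum quadratic assignment problem. General algorithms for that problem give ratio $(e-1)/(2e)$ for metrics [7] and $\Omega(1/\sqrt n)$ otherwise [8].

**Traveling salesman problem variants.** When $w=1$ and users never quit, our problem is the path version of MaxTSP. For that special case better ratios than ours are known: $4/5$ for symmetric weights [9] and asymptotically $7/8$ for metrics [10]. When users never quit, MaxOHP is the maximum latency problem, for which Chalasani and Motwani [11] and Hassin et al. [12] give constant ratios. In these problems the weight of a position does not depend on the items placed before it.

**Rounding and hardness techniques.** Giving each item to the first random set that contains it is due to Kleinberg and Tardos [13]. Abraham et al. [14] use it to obtain ratio $1/r$ in auctions with rank-$r$ valuations. Linking paths in random orientations comes from work on metric MaxTSP [10]. Our set system starts from Feige's partition systems [15], applied to projection games as in Moshkovitz [17]. Feige, Lovász and Tetali [16] used the entire coverage curve of such systems, as we do. Our additions are the treatment of continuation probabilities, the analysis of hole filling, and the passage from set systems to orderings with a window.

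## 3 PRELIMINARIES

### 3.1 Notation and problem setting

Let $U$ be a set of $n$ items with continuation probabilities $p_u\in[0,1]$. A *sequence* $A=(a_1,a_2,\dots)$ consists of distinct items, and a *ranking* is a sequence of all items. We write $A_t$ for the prefix of length $t$. As in [1], the user accepts at least the first $t$ items with probability $P_t=\prod_{s\le t}p_{a_s}$.

Fix integers $r\ge2$ and $w\ge r-1$. A *score function* $f$ assigns a nonnegative number to every ordered $r$-tuple of distinct items. The main case is $r=2$, where $f=d$ is a dissimilarity. Larger $r$ covers, for example, the volume spanned by $r$ feature vectors. All input numbers are rational.

A *term* of $A$ is a tuple $(a_{t_1},\dots,a_{t_r})$ with $t_1<\dots<t_r\le t_1+w$. Let $G(A)$ be the total score of all terms, and let $g_t(A)$ be the total score of the terms ending at position $t$.

An algorithm has *ratio* $\alpha\le1$ if its expected value is at least $\alpha$ times the optimum.

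### 3.2 Problem definition

**Definition 1 (Sequential window diversity).** The *sequential window diversity* of $A$ is the expected value of $G$ on the accepted prefix:
$$\mathcal S_w(A)=\sum_t P_t\,g_t(A).$$

**Problem 1 (MaxSWD).** Find a ranking that maximizes $\mathcal S_w$.

For $r=2$ and $w=n-1$, this is the sum-diversity problem MaxSSD of [1]. We also consider a cumulative objective.

**Problem 2 (Maximum ordered window path, MaxOWP).** Find a ranking that maximizes
$$\mathcal H_w(A)=\sum_t\Big(\sum_{j\ge t}P_j\Big)g_t(A).$$

For $r=2$ and $w=1$, this is exactly MaxOHP.

### 3.3 Basic properties and complexity

**Observation 1.** Appending items never decreases either objective. If items are deleted from a sequence, every term that avoids the deleted items remains a term.

In particular, it suffices to construct a good sequence and complete it arbitrarily.

**Theorem 1.** *Fix $r\ge2$, a rational $\theta\in[0,1)$ and $\varepsilon>0$. For every sufficiently large constant $w$, it is NP-hard to approximate MaxSWD with ratio $\theta+(1-\theta)/r+\varepsilon$. This holds even if $f$ is symmetric with values in $\{\theta,1\}$ and all $p_u=1$. For $\theta=0$, the same holds for MaxOWP.*

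For $r=2$ and $\theta=1/2$ the scores form a metric, so ratio $3/4+\varepsilon$ is NP-hard for metric MaxSWD. The theorem also holds for the common probability $1-n^{-2}$, since then every $P_t\ge1-1/n$.

## 4 REDUCTION TO BLOCK PACKING

In this section we replace the continuation probabilities by a constant number of budget constraints. The *hazard* of an item is $h_u=1-p_u$, and $h(X)$ is the total hazard of $X$. Given $\varepsilon$, set $L=\lceil w/\varepsilon\rceil$. A *block* is a sequence of $L$ items.

**Problem 3 (Block program).** We are given a set $V$ of items with hazards at most $\delta$, and at most $K$ *lists*. List $i$ has an integer size $m_i\ge1/\delta$, a budget $\beta_i\le1$ and a weight $\lambda_i\ge0$. There is a variable $x_b\ge0$ for every *column* $b=(i,B)$, where $B$ is a block of items in $V$. The program is
$$\max\sum_{i,B}\lambda_iG(B)\,x_{i,B}$$
subject to
$$\sum_Bx_{i,B}=m_i,\qquad \sum_Bh(B)\,x_{i,B}\le\beta_i,\qquad \sum_i\sum_{B\ni u}x_{i,B}\le1$$
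for all lists $i$ and items $u$.

For a feasible $x$, write
$$\mathrm{LP}_i=\sum_BG(B)\,x_{i,B},\qquad y_{u,i}=\sum_{B\ni u}x_{i,B}.$$
Given a tolerance $\eta>0$, we call disjoint sequences $Q_i$ *valid* if $|Q_i|\ge(1-\eta)Lm_i$ and $h(Q_i)\le\beta_i+\eta$ for all $i$.

Throughout, $o(1)$ denotes a quantity that tends to zero as $\delta\to0$, uniformly over all instances with $r,w,\varepsilon,K,\eta$ fixed.

**Definition 2 ($\alpha$-rounding).** An *$\alpha$-rounding* is a randomized polynomial-time procedure that, for every fixed $\varepsilon\le1/6$, $K$ and $\eta$, turns a feasible $x$ into disjoint sequences $Q_i$ of items in $V$ such that $\Pr[\text{valid}]=1-o(1)$ and
$$\mathbb E\big[\mathbf 1_{\text{valid}}\,G(Q_i)\big]\ge(\alpha-\varepsilon-o(1))\,\mathrm{LP}_i\quad\text{for all }i.$$

**Theorem 2.** *Fix $r$, $w$ and a class of score functions that has an $\alpha$-rounding. For every fixed $\varepsilon>0$, MaxSWD and MaxOWP have randomized polynomial-time $(\alpha-\varepsilon)$-approximations on this class, for arbitrary continuation probabilities.*

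The proof truncates an optimal ranking and divides it into a constant number of phases. It guesses a constant number of exceptional items, and the other items of each phase form one list.

## 5 ARBITRARY SCORES

### 5.1 The arrival process

All three of our roundings distribute the items in the same way, using a time horizon $T$. They differ in how they order each list.

> **Algorithm 1: Distributing the items**
>
> 1. For each $u\in V$, add a dummy column $(0,(u))$ of value $y_{u,0}=1-\sum_{i\ge1}y_{u,i}$.
> 2. Let each column $b$ arrive according to an independent Poisson process of rate $x_b$ on $[0,T]$.
> 3. An item is *free* until a column containing it arrives. The *fragment* of an arrival consists of the items of its block that were still free, in their original order.
> 4. Independently give each item $u$ a label, equal to $i$ with probability $y_{u,i}$. The *pool* $Z_i$ consists of the items with label $i$ that are free at time $T$.
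> 5. Let $V_i$ consist of $Z_i$ and the fragments of the arrivals of list $i$.

Only the order of the arrivals matters. It can be sampled in polynomial time up to negligible error in total variation.

The columns containing an item have total rate 1. Therefore
$$\Pr[u\in V_i]=y_{u,i},\qquad \Pr[u\in Z_i]=e^{-T}y_{u,i}. \tag{5.1}$$
A single item is free at time $t$ with probability $e^{-t}$. For a set $X$ of items,
$$\Pr[\text{all of }X\text{ is free at time }t]\ge e^{-|X|t}. \tag{5.2}$$

An *outcome* $\omega$ consists of all arrivals and labels. We write $\omega+(b,t)$ for $\omega$ with an extra arrival of $b$ at time $t$. The Mecke formula [19, Theorem 4.1] states that, for nonnegative measurable $\Psi$,
$$\mathbb E\sum_{(b,t)\in\omega}\Psi(b,t,\omega)=\sum_bx_b\int_0^T\mathbb E\,\Psi\big(b,t,\omega+(b,t)\big)\,dt. \tag{5.3}$$

Let $N_i$ be the number of arrivals of list $i$. An outcome is *typical* if, for every $i\ge1$, the numbers $|V_i|$, $|Z_i|$ and $N_i$ are within $\delta^{1/3}m_i$ of their means, and $h(V_i)\le\beta_i+\delta^{1/3}$. Two outcomes are *near* each other if they differ in at most $\delta^{-1/3}$ arrivals and labels in total.

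**Lemma 1.** *An outcome is typical with probability $1-o(1)$. For small $\delta$, every outcome near a typical one is valid, however each $V_i$ is ordered, and satisfies*
$$|V_i|=(1+o(1))Lm_i,\quad |Z_i|=(1+o(1))e^{-T}Lm_i,\quad N_i=(1+o(1))Tm_i.$$
*Between two near outcomes, at most $L\delta^{-1/3}=o(m_i)$ items change their fragment or pool.*

### 5.2 The gap-closing algorithm

Take $T=\ln(1/\varepsilon)$. Let $Q_i$ be the concatenation of the fragments of list $i$, followed by its pool.

**Theorem 3.** *Fix $r$, $w$ and $\varepsilon>0$. If all scores lie in $[\theta,1]$, then MaxSWD and MaxOWP have randomized polynomial-time algorithms with ratio $\theta+(1-\theta)/r-\varepsilon$, for arbitrary continuation probabilities. In particular, by scaling, the ratio is $1/r-\varepsilon$ for arbitrary nonnegative scores.*

*Proof.* By Theorem 2, it suffices to verify Definition 2. Split each score as $f=\theta+(f-\theta)$.

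Consider a term $\tau$ of a block $B$, and let $b=(i,B)$. If all items of $\tau$ are free when $b$ arrives, then $\tau$ is a term of $Q_i$ by Observation 1. By (5.2) and Lemma 1, with probability at least $e^{-rt}-o(1)$ these items are free at time $t$ in $\omega$ and $\omega+(b,t)$ is valid. By (5.3), the part $f-\theta$ of this term contributes at least
$$x_b\big(f(\tau)-\theta\big)\Big(\frac{1-\varepsilon}{r}-o(1)\Big).$$

In a typical outcome, $Q_i$ has at least $(1-o(1))Lm_i\binom w{r-1}$ terms. A block has at most $L\binom w{r-1}$ terms. So the constant part contributes at least $(1-o(1))x_b\theta$ for every term of every column $b$ of list $i$.

Finally, $f(\tau)\le1$ gives
$$\theta+\frac{f(\tau)-\theta}{r}\ge\Big(\theta+\frac{1-\theta}{r}\Big)f(\tau).$$
Summing over columns and terms completes the proof. □

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum of the ratios achievable in randomized polynomial time for MaxSWD, for every fixed window and scores in $[\theta,1]$, is exactly $\theta+(1-\theta)/r$.*

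## 6 METRIC DISTANCES

We now take $r=2$ and let $f=d$ be a metric, with zero distances allowed. The triangle inequality lets us recover part of the value of a broken pair.

For a measure $\nu$ on items, put $d(u,\nu)=\sum_z\nu(z)d(u,z)$. The *overlap* of $\nu$ and $\nu'$ is $\sum_z\min\{\nu(z),\nu'(z)\}$. If the overlap is at least $c$, then
$$d(u,\nu)+d(v,\nu')\ge c\,d(u,v). \tag{6.1}$$
We will apply this inequality to two different outcomes, one in which only $u$ survives and one in which only $v$ survives.

**Lemma 2.** *Fix items $u,v$, a column $b$ and a time $t$. There is a coupling of two outcomes $\omega,\omega'$, each distributed as in Algorithm 1, with the following properties.*

1. *At time $t$, only $u$ of the two items is free in $\omega$ if and only if only $v$ is free in $\omega'$.*
2. *With probability $1-o(1)$, the outcome $\omega$ is typical and both $\omega+(b,t)$ and $\omega'+(b,t)$ are near $\omega$.*

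*Proof.* Let $q$ be the probability that both items are free at time $t$. Both events in (1) have probability $e^{-t}-q$, and both depend only on the arrivals containing $u$ or $v$. Couple these arrivals so that the two events coincide, and use the same labels and remaining arrivals in both outcomes. The outcomes differ in at most $4T$ arrivals in expectation. Markov's inequality and Lemma 1 give (2). □

### 6.1 The hole-filling algorithm

> **Algorithm 2: Hole filling for list $i$**
>
> 1. Use Algorithm 1 with $T=1$.
> 2. Give each arrival of list $i$ its own *frame* of $L$ consecutive positions. Put its fragment at the original positions. Call the other positions *holes*.
> 3. Let $M$ be the larger of $|Z_i|$ and the number of holes. Pad the smaller side to size $M$ with blanks, and match holes to pool items by a uniformly random bijection.
> 4. Remove unfilled holes and append unused pool items.

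**Theorem 4.** *Fix $w$ and $\varepsilon>0$. For metrics and arbitrary continuation probabilities, MaxSWD and MaxOWP have randomized polynomial-time algorithms with ratio $(3-e^{-2})/4-\varepsilon$.*

Let $Y$ count the pairs of holes of list $i$ that lie in one frame at distance at most $w$. Define
$$\kappa=\int_0^1(1-e^{-t})^2\,dt=\frac2e-\frac12-\frac1{2e^2}.$$

**Lemma 3.** *With probability $1-o(1)$, we have $Y\ge(\kappa-o(1))\,w(L-w)m_i$.*

*Proof of Theorem 4.* We verify Definition 2. We count only pairs of positions in one frame at distance at most $w$. Removing unfilled holes keeps such pairs within the window.

Given the outcome, a fixed hole receives each pool item with probability $1/M$. Let $\nu$ be this measure on $Z_i$. The number of holes is $LN_i-|V_i|+|Z_i|$. By Lemma 1, outcomes near a typical one have $M=(1+o(1))Lm_i/e$. Moreover, the measures $\nu$ of two outcomes near the same typical outcome have overlap $1-o(1)$.

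*Pairs with at most one hole.* Fix a column $b=(i,B)$, a term $(u,v)$ of $B$, and an added arrival $(b,t)$. If both items are free, which has some probability $q$, their two positions yield $d(u,v)$. If only $u$ is free they yield $d(u,\nu)$ in expectation, and symmetrically for $v$.

By Lemma 2 and (6.1), the last two cases together yield at least $(e^{-t}-q-o(1))\,d(u,v)$ on valid outcomes. The three cases thus yield at least $(e^{-t}-o(1))\,d(u,v)$. By (5.3), these pairs contribute at least
$$\big(1-e^{-1}-o(1)\big)\,\mathrm{LP}_i. \tag{6.2}$$

*Pairs of holes.* Two fixed holes receive a given ordered pair of distinct pool items with probability at least $1/M^2$. By (5.1), pairs of holes therefore contribute at least
$$\mathbb E\Big[\mathbf 1_{\text{valid}}\sum_{z\in Z_i}\frac YM\,d(z,\nu)\Big]=\frac1e\sum_zy_{z,i}\,\rho(z),$$
where
$$\rho(z)=\mathbb E\Big[\mathbf 1_{\text{valid}}\,\frac YM\,d(z,\nu)\ \Big|\ z\in Z_i\Big].$$

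Obtain $\omega^z$ from $\omega$ by deleting all arrivals containing $z$ and setting the label of $z$ to $i$. Then $\omega^z$ has the law of an outcome conditioned on $z\in Z_i$. Its arrivals are conditioned on an event of probability $1/e$, and $Y$ does not depend on labels. Hence Lemma 3 also holds for $\omega^z$.

For two items $u,v$, with probability $1-o(1)$ the outcome $\omega$ is typical and both $\omega^u$ and $\omega^v$ are near it. Using (6.1) and $L-w\ge(1-\varepsilon)L$, we get
$$\rho(u)+\rho(v)\ge(1-\varepsilon-o(1))\,\kappa\,e\,w\,d(u,v).$$
An item belongs to at most $2w$ terms of a block, so
$$\frac1e\sum_zy_{z,i}\rho(z)\ge\frac1{2ew}\sum_Bx_{i,B}\sum_{(u,v)\text{ term of }B}\big(\rho(u)+\rho(v)\big)\ge(1-\varepsilon-o(1))\,\frac\kappa2\,\mathrm{LP}_i.$$
Adding (6.2) finishes the proof, since $1-e^{-1}+\kappa/2=(3-e^{-2})/4$. □

### 6.2 The case of the ordered Hamiltonian path

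For $w=1$ the pieces of different fragments can be linked freely, which gives a better ratio.

Take $T=\ln(1/\varepsilon)$. Split each fragment into *runs*, the maximal groups of items that are consecutive in its block. Form $Q_i$ by concatenating the runs of list $i$ in uniformly random order, reversing each independently with probability $1/2$. Then append the pool.

**Theorem 5.** *For every fixed $\varepsilon>0$, metric MaxOHP has a randomized polynomial-time $(3/4-\varepsilon)$-approximation for arbitrary continuation probabilities. The same holds for metric MaxSWD with $w=1$.*

*Proof.* Suppose list $i$ has $R$ runs. Each run has two *ends*, which may be the same item. Two given ends of different runs become adjacent with probability $1/(2R)$.

For an end at item $u$, let $\nu$ put mass $1/(2R)$ on each end of every other run. Credit this end with $\frac12d(u,\nu)$. The credits sum to the expected total length of the links.

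Near a typical outcome, $R\ge(|V_i|-|Z_i|)/L\ge m_i/2$ for small $\delta$. Moving one item changes only a constant number of runs. By Lemma 1, the measures of any two ends, in outcomes near the same typical outcome, therefore have overlap $1-o(1)$.

Fix consecutive items $u,v$ in the block of a column $b$ of list $i$, and add an arrival $(b,t)$. With probability $q\ge e^{-2t}$ both are free, and their edge is kept. If exactly one is free, its run has an end facing the missing item, and we assign the credit of that end to this edge. No end is assigned twice.

By Lemma 2 and (6.1), on valid outcomes the edge receives at least
$$\Big(q+\frac{e^{-t}-q}2-o(1)\Big)d(u,v)\ge\Big(\frac{e^{-t}+e^{-2t}}2-o(1)\Big)d(u,v).$$
The integral of $(e^{-t}+e^{-2t})/2$ over $[0,T]$ is at least $3/4-\varepsilon$. Now apply (5.3) and Theorem 2. □

## 7 CONCLUSION

With bounded memory, sequential diversity can be approximated within a constant without any assumption on the dissimilarities or the continuation probabilities. For pairwise dissimilarities, the best constant valid for all fixed windows is $1/2$.

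Three questions remain. For general metrics, the threshold lies between $0.716$ and $3/4$. For any particular window, including $w=1$, we do not determine the optimal ratio. Finally, the exponents of our running times depend on $w$ and $\varepsilon$, so the algorithms are not yet practical.

## A OMITTED PROOFS FROM SECTION 3

We use the following form of Label Cover, obtained by parallel repetition [18] of 3SAT-5 [15].

**Fact.** For every $\zeta>0$ there are constants $D_X,D_Y$ and finite alphabets $\Sigma_X,\Sigma_Y$ for which the following problem is NP-hard. The input is a simple bipartite graph on $X\cup Y$, with all degrees $D_X$ in $X$ and $D_Y$ in $Y$, and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ for each edge. A labeling satisfies $xy$ if $\pi_{xy}$ maps the label of $x$ to that of $y$. One must distinguish instances where some labeling satisfies all edges from those where none satisfies more than a $\zeta$ fraction.

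The order of the quantifiers in the next lemma matters: intersections can be made small without increasing $\Delta$.

**Lemma 4.** *For every $\xi\in(0,1)$ there is $\Delta$ such that, for every positive integer $R$, there is $k$ for which the following problem is NP-hard. The input is a family of $k$-subsets of an $N$-element universe $\Omega$. Each element lies in at most $\Delta$ sets, and any two sets share at most $k/R$ elements. One must distinguish two cases.*

- **Yes:** *a subfamily partitions $\Omega$.*
- **No:** *for every $j$, any $j$ sets cover at most $(1-e^{-jk/N}+\xi)N$ elements.*

*Proof.* We first ignore the intersections. Take $\zeta=\xi^3/4$. The elements are the pairs $(y,\varphi)$, where $\varphi$ maps $\Sigma_Y$ to the neighbors of $y$. For $x\in X$ and $a\in\Sigma_X$, let
$$S_{x,a}=\{(y,\varphi): xy\text{ is an edge and }\varphi(\pi_{xy}(a))=x\}.$$
All sets have the same constant size $k_0$, the universe has size $k_0|X|$, and each element lies in at most $\Delta=D_Y|\Sigma_X|$ sets.

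Given a satisfying labeling, choose the set of each $x$ and its label. If $y$ has label $\sigma$, then $(y,\varphi)$ is covered by the set of $x=\varphi(\sigma)$ and by no other. So these sets form a partition.

In the other case, choose $t|X|$ sets. We may assume $t\le1/\xi$, since otherwise the bound is trivial. Let $\mathcal L_x$ be the set of labels chosen at $x$. Let $a_{y\sigma}$ be the fraction of neighbors $x$ of $y$ with $\sigma\in\pi_{xy}(\mathcal L_x)$. Put $s_y=\sum_\sigma a_{y\sigma}$ and $c_y=\max_\sigma a_{y\sigma}$. By regularity, $\mathbb E_y s_y\le t$.

At most a $\xi/2$ fraction of the vertices $x$ have $|\mathcal L_x|>2/\xi^2$. Give every other $x$ a random label from $\mathcal L_x$, if there is one, and give each $y$ a label attaining $c_y$. In expectation this satisfies at least a $(\mathbb E_yc_y-\xi/2)\,\xi^2/2$ fraction of the edges. Hence $\mathbb E_yc_y\le\xi$.

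If $c_y<1$, the uncovered fraction of the elements of $y$ is
$$\prod_\sigma(1-a_{y\sigma})\ge e^{-s_y/(1-c_y)}\ge e^{-s_y}-c_y.$$
The last step uses the weighted AM–GM inequality $z^{1-c}\le(1-c)z+c$. The final bound also holds when $c_y=1$. By Jensen's inequality, at least an $e^{-t}-\xi$ fraction of the universe is uncovered.

We now shrink the intersections. For each element $u$, assign distinct indices in $[\Delta]$ to the sets containing it. Replace $u$ by the copies $(u,\psi)$ with $\psi\in[R]^\Delta$. Write $\psi(S)$ for the coordinate assigned to $S$. Replace each set $S$ by the $R$ disjoint sets
$$S^j=\{(u,\psi):u\in S,\ \psi(S)=j\},\qquad j\in[R].$$
They have size $k=k_0R^{\Delta-1}$. Copies of different sets share at most $k/R$ elements. Each element still lies in at most $\Delta$ sets, and all copies of a partition form a partition.

Suppose we choose $tN/k=tR|X|$ new sets, including a fraction $\gamma_S$ of the copies of each $S$. Their covered fraction equals the expected covered fraction in the old system when each $S$ is chosen independently with probability $\gamma_S$. The expected number of old sets is $t|X|$. Since $1-e^{-t}$ is concave, the No bound is preserved. □

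**Lemma 5.** *In a No instance of Lemma 4, any pairwise disjoint subsets $F_S\subseteq S$ satisfy*
$$\sum_S|F_S|^r\le(1/r+r\xi)\,Nk^{r-1}.$$

*Proof.* Sort the numbers $|F_S|/k$ in decreasing order. Let $z(t)$ equal the $j$-th of them on $[(j-1)k/N,\,jk/N)$, and zero after the last. The No condition gives
$$\int_0^t\big(z(s)-e^{-s}\big)\,ds\le\xi$$
at every multiple of $k/N$. The left side is convex between consecutive multiples, so the bound holds for all $t$.

The function $z^{r-1}$ is nonincreasing with values in $[0,1]$, so it is an average of indicators of intervals $[0,t)$. By convexity of the $r$-th power,
$$\int_0^\infty\big(z^r-e^{-rs}\big)\,ds\le r\int_0^\infty z^{r-1}\big(z-e^{-s}\big)\,ds\le r\xi.$$
Finally, $\sum_S|F_S|^r=Nk^{r-1}\int_0^\infty z^r\,ds$. □

*Proof of Theorem 1.* Take $\theta=0$ first. Fix a small $\xi$, and let $O(\cdot)$ hide factors depending only on $r$. Take $\Delta$ from Lemma 4, and set
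$$\gamma=\xi/\Delta,\qquad R=\big\lceil243\Delta^2/(\gamma^2\xi)\big\rceil.$$
Let $k$ be the resulting set size. For any constant $w\ge k/\xi$, put $\mu=\lceil w/k\rceil$ and $\Lambda=\lceil\mu/\xi\rceil$.

The items are the pairs $(u,\ell)$ of an element $u\in\Omega$ and a *layer* $\ell\in[\Lambda]$, so $n=N\Lambda$. A tuple has score 1 if its elements lie in a common set and its layers differ by at most $\mu$. Otherwise it has score 0. All probabilities are 1, so $\mathcal S_w=G$. Put $E=n\binom w{r-1}$, an upper bound on the number of terms.

*Yes case.* For each set $S$ of the partition, list $S\times\{1\},\dots,S\times\{\Lambda\}$ consecutively. Since $w\le\mu k$, every term inside this stretch has score 1. Each stretch has length $k\Lambda\ge w/\xi$, so $G\ge(1-\xi)E$.

*No case.* Fix any ranking. A set $S\ni u$ is *strong* for the item $(u,\ell)$ if at least $\gamma w$ items within $w$ positions of it lie in $S\times[\ell-\mu,\ell+\mu]$. An item is *ambiguous* if at least two sets are strong for it.

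We claim that at most $4\xi n$ items are ambiguous. Cut the ranking into at most $2n/w$ *chunks* of $w$ positions, and cut the layers into *bands* of $\mu$ layers. The last chunk and band may be shorter. A *cell* is the product of a set and a band.

Fix a chunk. Call a cell *full* if it contains at least $\gamma w/3$ items from this chunk and its two neighbors. These chunks have at most $3w$ items, each in at most $\Delta$ cells. So at most $9\Delta/\gamma$ cells are full.

If $S$ is strong for an item of the chunk, then $S$ has a full cell in the band of that item or an adjacent band. Thus an ambiguous item has its element in the intersection of the distinct sets of two full cells. Its layer lies in one of three bands determined by the first cell. The chunk therefore has at most
$$(9\Delta/\gamma)^2\cdot\frac kR\cdot3\mu\le\xi\mu k\le2\xi w$$
ambiguous items. This proves the claim.

For each term of score 1, choose a set $S$ containing its elements. There are three kinds of such terms.

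1. The term contains an ambiguous item. There are at most $4\xi n(2w)^{r-1}$ of these.
2. The set $S$ is not strong for some item of the term. There are at most $n\Delta(\gamma w)^{r-1}\le\xi nw^{r-1}$ of these.
3. The set $S$ is the only strong set for every item of the term.

Let $F_{S,\ell}$ consist of the elements $u$ such that $S$ is the only strong set for $(u,\ell)$. For fixed $\ell$, these sets are disjoint. Given one coordinate, there are at most $r(\mu+1)^{r-1}$ ordered $r$-tuples of layers that differ by at most $\mu$. By AM–GM and Lemma 5, the number of terms of the third kind is at most
$$\frac1{r!}\sum_S\sum_{(\ell_1,\dots,\ell_r)}\prod_{j=1}^r|F_{S,\ell_j}|\le\frac{(\mu+1)^{r-1}}{(r-1)!}\sum_{S,\ell}|F_{S,\ell}|^r\le\Big(\frac1r+r\xi\Big)\,n\,\frac{((\mu+1)k)^{r-1}}{(r-1)!}.$$
Here $(\mu+1)k\le(1+2\xi)w$ and $w\ge1/\xi$. Adding the three kinds gives $G\le(1/r+O(\xi))E$.

*General $\theta$.* Replace score 0 by $\theta$. The Yes value is still at least $(1-\xi)E$, and the No value is at most $(\theta+(1-\theta)/r+O(\xi))E$.

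*MaxOWP.* For $\theta=0$, add $\lceil n/\xi\rceil$ items with probability 1 that occur only in tuples of score 0. Let $n'$ be the new number of items. In the Yes case, placing them last gives $\mathcal H_w\ge(1-\xi)^2n'E$. In the No case $\mathcal H_w\le n'G$, and deleting the new items does not decrease $G$. So $\mathcal H_w\le(1/r+O(\xi))\,n'E$.

Choosing $\xi$ small enough proves the theorem. □

## B OMITTED PROOFS FROM SECTION 4

*Proof of Theorem 2.* Let $\varepsilon\le1/6$, and let $O(\cdot)$ hide factors depending only on $r$. We obtain ratio $\alpha-O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

Write $p(X)=\prod_{u\in X}p_u$. We have $1-h(X)\le p(X)\le e^{-h(X)}$. If all hazards in $X$ are at most $\delta$, then also $p(X)\ge e^{-h(X)/(1-\delta)}$.

Both objectives are sums of *contributions* $(\tau,a)$, where $\tau$ is a term and $a$ is an item. For $\mathcal S_w$, the item $a$ is the last item of $\tau$. For $\mathcal H_w$, it is that item or any later one. The value of the contribution is $f(\tau)P(a)$, where $P(a)$ is the product of the probabilities up to and including $a$. Let OPT be the optimum. By Observation 1, it bounds the value of every sequence.

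**Step 1: Bounding the total hazard.** In an optimal ranking, let $I_1,\dots,I_{r+1}$ be the successive shortest intervals with $p(I_j)\le\varepsilon$. Let $A$ be their concatenation, or the entire ranking if there are not $r+1$ such intervals.

Without its last item, each interval has product greater than $\varepsilon$. So does an unfinished final interval. Hence
$$h(A)\le C:=(r+1)\big(1+\ln(1/\varepsilon)\big).$$

Consider a contribution $(\tau,a)$ with $a$ after $A$. Since $\tau$ has $r$ items, it avoids some $I_j$. Deleting $I_j$ preserves the contribution, and its old value is at most $\varepsilon$ times its new value. Thus all contributions after $A$ total at most $(r+1)\varepsilon\,\mathrm{OPT}$.

**Step 2: Cutting into blocks.** Cut $A$ after every $L$-th position, starting from one of $L$ offsets. The first and last pieces may be shorter, and we also call them blocks. A term is cut for at most $w$ offsets. So for some offset the contributions of cut terms total at most $\varepsilon\,\mathrm{OPT}$. Discard them.

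**Step 3: Forming phases.** Let the first and last blocks each form a group. Partition the other blocks greedily into consecutive groups, each of which is a single block or has hazard at most $\varepsilon$. Two consecutive greedy groups have total hazard greater than $\varepsilon$. So there are at most $K_0=\lceil2C/\varepsilon\rceil+3$ groups.

Put $J=\lceil8K_0/\varepsilon\rceil$. Subdivide each group $\Gamma$ greedily into *phases*, each of which is a single block or has at most $|\Gamma|/J$ items. There are at most $K=K_0(2J+1)$ phases. Call a phase *long* if it has at least two blocks. A long phase has hazard at most $\varepsilon$.

For $\mathcal H_w$ only, discard the contributions in which $\tau$ and $a$ lie in the same long phase. To bound the loss, consider a group $\Gamma$ with at least two blocks. Let $P$ be the product of the probabilities before it, and let $g$ be the sum of $G$ over its blocks. The loss in $\Gamma$ is at most $Pg|\Gamma|/J$.

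Compare $A$ with the sequence that lists the blocks of $\Gamma$ in reverse order, keeping the order inside each block. For a term in a block $B$, every item $a\in\Gamma\setminus B$ follows the term in one of these two sequences, with $P(a)\ge P/2$. There are at least $|\Gamma|/2$ such items. Hence $2\,\mathrm{OPT}\ge Pg|\Gamma|/4$, and the loss over all groups is at most $8K_0\,\mathrm{OPT}/J\le\varepsilon\,\mathrm{OPT}$.

The retained contributions total at least $(1-O(\varepsilon))\,\mathrm{OPT}$.

**Step 4: The algorithm.** Set $\eta=\varepsilon/K$. Choose the constant $\delta\le\eta$ so that the $o(1)$ terms in Definition 2 are at most $\varepsilon$.

Call a block *light* if all its items have hazard at most $\delta$. If phase $i$ is long and has at least $1/\delta$ light blocks, these blocks form its list $Q_i^*$. Let $m_i$ be their number, and let $\beta_i$ be $h(Q_i^*)$ rounded up to a multiple of $\eta$. Otherwise the phase has no list, and $m_i=\beta_i=0$. The remaining blocks of the phase, in order, form its *fixed part* $F_i$.

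There are at most $K+(C+K)/\delta$ fixed blocks. So the algorithm can enumerate, in polynomial time, all choices of the $F_i$, $m_i$ and $\beta_i$. For each choice, define
$$\pi_1=1,\qquad \pi_{i+1}=\pi_i\,p(F_i)\,e^{-\beta_i}.$$
The *estimate* of an item of $F_i$ is $\pi_i$ times the product of the probabilities in $F_i$ up to and including that item. The estimate of each of the $Lm_i$ positions of list $i$ is $\pi_{i+1}$.

For $\mathcal S_w$, put $\lambda_i=\pi_{i+1}$. For $\mathcal H_w$, let $\lambda_i$ be the sum of the estimates in all phases after $i$. Rational approximations with relative error $\varepsilon$ suffice.

Let $V$ consist of the non-fixed items with hazard at most $\delta$. Solve the block program for the phases that have lists, skipping the choice if it is infeasible. Round the solution and form
$$F_1\,Q_1\,F_2\,Q_2\cdots.$$
Return the best sequence found, completed to a ranking.

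**Step 5: Analysis of the correct choice.** We first compare the true probabilities with the estimates.

In $A$, the product of the probabilities before phase $i$ is at most $e^{K\eta}\pi_i$. In a single-block phase, the estimates use the true product within the phase. In a long phase, every estimate is at least $(1-\varepsilon)e^{-\eta}\pi_i$. So every item $a$ of $A$ has $P(a)$ at most $1+O(\varepsilon)$ times its estimate.

In a valid output, since $\beta_i+\eta\le1/2$ and $\delta\le\eta$,
$$p(Q_i)\ge e^{-(\beta_i+\eta)/(1-\delta)}\ge e^{-\beta_i-2\eta}.$$
So every item $a$ of the output has $P(a)$ at least $e^{-2\varepsilon}$ times its estimate. Each list also has at least a $1-\eta$ fraction of its intended length.

Let $C_0$ be the total of the retained contributions whose term lies in a fixed block, computed with estimates in place of $P(a)$. The blocks of the $Q_i^*$ form a feasible solution of the block program. By the first comparison, its optimal solution satisfies
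$$C_0+\sum_i\lambda_i\,\mathrm{LP}_i\ge(1-O(\varepsilon))\,\mathrm{OPT}.$$

Fixed blocks remain contiguous in the output, and phases remain in order. By the second comparison, a valid output has value at least
$$(1-O(\varepsilon))\Big(C_0+\sum_i\lambda_i\,G(Q_i)\Big).$$
Taking expectations and applying Definition 2 gives at least $(\alpha-O(\varepsilon))\,\mathrm{OPT}$. □

## C OMITTED PROOFS FROM SECTIONS 5 AND 6

We use the Poincaré inequality for Poisson processes [19, Theorem 18.7]. For a square-integrable function $\Phi$ of the arrivals,
$$\operatorname{Var}\Phi\le\sum_bx_b\int_0^T\mathbb E\big(\Phi(\omega+(b,t))-\Phi(\omega)\big)^2\,dt. \tag{C.1}$$
In this appendix, $O(\cdot)$ hides factors depending on $w$, $L$, $T$ and $K$.

*Proof of Lemma 1.* Let $\Phi=\sum_uc_u\mathbf 1[u\in V_i]$ for real coefficients $c_u$. Adding an arrival of $b$ can change the indicator of $u$ only if $b$ contains $u$ and, in addition, either $b$ belongs to list $i$ or $u$ was in $V_i$. By Cauchy–Schwarz, the expected squared change is at most
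$$L\sum_{u\in b}c_u^2\big(\mathbf 1[b\text{ belongs to list }i]+y_{u,i}\big).$$

Apply (C.1) to the expectation of $\Phi$ given the arrivals. Its variance is at most $2TL\sum_uc_u^2y_{u,i}$. The labels are independent and add variance at most $\sum_uc_u^2y_{u,i}$. Hence
$$\operatorname{Var}\Phi\le(2TL+1)\sum_uc_u^2\,y_{u,i}.$$
The same argument applies with $Z_i$ in place of $V_i$.

Taking $c_u=1$ shows that $|V_i|$ and $|Z_i|$ have variance $O(m_i)$. So does $N_i$, which is Poisson with mean $Tm_i$. Taking $c_u=h_u$ shows that $h(V_i)$ has variance $O(\delta)$, and its mean is at most $\beta_i$. Since $m_i\ge1/\delta$, Chebyshev's inequality shows that an outcome is atypical with probability $O(\delta^{1/3})$.

Changing one arrival or label affects the fragment or pool of at most $L$ items. Near outcomes thus differ in at most $L\delta^{-1/3}$ items, of total hazard at most $L\delta^{2/3}$. The remaining statements follow. □

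*Proof of Lemma 3.* By (5.2) and inclusion–exclusion, two given items are both taken before time $t$ with probability at least $1-2e^{-t}+e^{-2t}$. A block has at least $w(L-w)$ terms. So (5.3) gives $\mathbb EY\ge\kappa\,w(L-w)m_i$.

Let $n_u$ count the arrivals of list $i$ that contain $u$. It is Poisson with mean $y_{u,i}\le1$, so $\mathbb En_u^2\le2y_{u,i}$. Adding an arrival of $b$ changes $Y$ by at most
$$wL\,\mathbf 1[b\text{ belongs to list }i]+2w\sum_{u\in b}n_u.$$
By (C.1) and Cauchy–Schwarz,
$$\operatorname{Var}Y\le2w^2L^2m_i+16w^2L\sum_uy_{u,i}=O(m_i).$$
Chebyshev's inequality completes the proof. □
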